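# Learning Curves for Bayesian Networks with One Finite Hidden Layer: An Expansion to All Orders in Dataset Size and Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Malka and Ringel used replicas to derive the first correction to the equivalence kernel (EK) prediction of an infinitely wide network. We prove an extension of their formula to finite width and to all orders. The setting is a Bayesian network with one hidden layer of width $W$, Gaussian read-out weights and a Gaussian likelihood of variance $\sigma^2>0$, trained on a Poisson number (mean $\eta$) of noise-free examples. We expand the dataset-averaged predictor and the learning curve jointly in $1/\eta$ and $1/W$, with non-asymptotic remainders. Up to logarithms, the parameters that must be small are $L/\eta$ and $L(1+H)/W$. Here $L$ is a uniform bound on ridge leverages, and $H$ can be taken to be the squared RKHS norm of the target. For ReLU networks without biases and uniform data on $S^{d-1}$, with $d$ and $\sigma$ fixed and targets of bounded RKHS norm, a width $W\ge\eta^{(d-1)/(d+2)+\delta}$ suffices for any $\delta>0$. The network may thus have far fewer neurons than examples. In this case both expansion parameters are optimal up to logarithms.

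## 1 Introduction

An infinitely wide Bayesian network is a Gaussian process (GP), and its average prediction over large datasets is approximately a linear filter of the target, the EK prediction. The main result of Cohen et al. (2019), their Eq. (13), is a correction to this filter:

$$\langle g_*(x)\rangle=g_{EK}(x)+\frac{\eta}{\sigma^4}\int d\mu_{x'}\,\mathrm{Cov}(x,x')\,\mathrm{Cov}(x',x')\,\big(g_{EK}-g\big)(x')+O(\eta^{-3}).\tag{1}$$

Their derivation is formal, and they leave higher orders and finite width to future work.

Finite width is hard to combine with large datasets. The usual $1/W$ expansion perturbs the law of the network on the $N$ training points, and its error bounds depend on $N$. A learning curve, however, is a statement about growing $N$. One needs to know how many neurons the expansion really requires.

We make three contributions.

(1) For one hidden layer, under uniform leverage bounds, we prove a joint expansion of the averaged predictor and the learning curve to every order (Theorem 1). The explicit terms of Eq. (1) are its terms of order $(0,0)$ and $(1,0)$.

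(2) For each fixed dataset, we prove a $1/W$ expansion whose small parameter depends on the leverage of the neurons and the size of the labels, and otherwise only logarithmically on $N$ (Theorem 2).

(3) For ReLU networks on a sphere of fixed dimension, we evaluate the leading terms and show that the expansion parameters are sharp up to logarithms (Corollary 3).

## 2 Background

The EK approximation is reviewed by Sollich & Williams (2005), and Poisson averaging of learning curves goes back to Malzahn & Opper (2001). At infinite width, Cheng & Montanari (2022) and Misiakiewicz & Saeed (2024) proved deterministic equivalents for the test error under concentration assumptions on the features. For a frozen random hidden layer, leverage scores govern the required width [Bach (2017b); Rudi & Rosasco (2017)], and deterministic equivalents are also known [Defilippis et al. (2024)]. Those arguments use the independence of the neurons. Under the Bayesian posterior the neurons are dependent.

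The first $1/W$ correction to the posterior mean was derived formally by Yaida (2020) and Naveh et al. (2021). The latter, which is the closest earlier work, also gives its EK version. Our first width coefficient is their formula. On the rigorous side, Hron et al. (2020) proved convergence of the posterior to its GP limit, Celli & Peccati (2025) obtained the rate $1/W$, and Celli (2026) proved Edgeworth expansions of any order. These theorems allow any fixed depth, but concern a fixed dataset on which the constants depend. We know of no earlier remainder estimate for the joint expansion, or for the width expansion of a nonlinear Bayesian network with $W\ll N$.

Our proofs borrow several ideas:

- the trace-exponential method of Ahlswede & Winter (2002);
- exterior powers as a way to control several eigenvalues at once [Huang (2018)];
- the cavity method, combined with a Stein identity in the manner of Barbour (1990);
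- the principle that a bounded polynomial in the inverse system size has controlled coefficients [Chen et al. (2024)].

## 3 Perturbative Formulation of Finite-Width Learning Curves

Let $(\mathcal X,\mu)$ and $(\Omega,\pi)$ be standard probability spaces, and let $\phi(w,x)$ be measurable with $|\phi|\le1$. A hidden neuron is a pair $\omega=(s,w)$. Under its prior $\bar\pi$, we have $w\sim\pi$, and $s\ge0$ is an independent scale with $\mathbb Es^2=1$ and $\mathbb Ee^{s^2/4}\le2$. Put $\gamma=\mathbb Es^4$. Bounded activations correspond to $s=1$. The scale accommodates ReLU units with Gaussian weights.

The network is

$$f(x)=W^{-1/2}\sum_{i=1}^Wc_is_i\phi(w_i,x),\qquad c_i\sim N(0,1),\quad\omega_i\sim\bar\pi,$$

with all parameters independent. Given inputs $D=(x_1,\dots,x_N)$ and labels $y_i$, we reweight all parameters by $\exp(-\sum_i(f(x_i)-y_i)^2/2\sigma^2)$. The predictor $g_*$ is the posterior mean of $f$. For $W=\infty$ it is the GP predictor with kernel $K(x,x')=\int\phi(w,x)\phi(w,x')\,d\pi$.

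Brackets $\langle\cdot\rangle$ denote the average over a Poisson dataset of intensity $\eta\mu$, with $y_i=g(x_i)$ for a bounded target $g$. Unmarked norms are Hilbert-space or operator norms.

**The free theory.** Write $\phi_w=\phi(w,\cdot)$ and $\phi^x=\phi(\cdot,x)$. Define $T:L^2(\pi)\to L^2(\mu)$ by $Tv(x)=\phi^x\cdot v$, so that $K=TT^*$. Set

$$\lambda=\sigma^2/\eta,\qquad M=\lambda(T^*T+\lambda)^{-1},\qquad \mathrm{Cov}(x,x')=\phi^x\cdot M\phi^{x'}.$$

For bounded functions $f,f'$, let

$$a_f=T^*(K+\lambda)^{-1}f,\qquad r_f=f-Ta_f,\qquad [f,f']=f\cdot(K+\lambda)^{-1}f'=a_f\cdot a_{f'}+\lambda^{-1}r_f\cdot r_{f'}.$$

We abbreviate $a=a_g$, $r=r_g$, $r_w=r_{\phi_w}$ and $P(w,w')=[\phi_w,\phi_{w'}]$. Then $a(w)=[\phi_w,g]$, the EK prediction is $g_{EK}=Ta$, and $r$ is its residual.

**The parameters.** Choose $L\ge1$ and $H>0$ such that, for all $x$ and $w$,

$$\mathrm{Cov}(x,x)\le\lambda L,\qquad P(w,w)\le L,\qquad |r_w(x)|\le\sqrt\lambda\,L,\tag{2}$$

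$$[g,g]\le H,\qquad r(x)^2\le\lambda LH.\tag{3}$$

The first two bounds in (2) concern the ridge leverages of inputs and of neurons, and the third is their mixed analogue. If $g=Tv$, then $r=TMv$ and (3) holds with $H=\|v\|^2$. So for a target in the RKHS one may take $H=\|g\|_K^2$.

Assume that $\mathcal N<\infty$ of the functions $\phi_w$ approximate all the others to within $\lambda/(1+\lambda)$ in supremum norm. Put $\Lambda=2+L+1/\lambda$ and

$$\eta_0=L\log(\Lambda\mathcal N),\quad W_0=L(H+\log2L),\quad \varepsilon_\eta=\frac{\eta_0}\eta,\quad \varepsilon_W=\frac{L(H+\log(\Lambda+\eta))}W.$$

We measure predictors in the norm $\|f\|_*=\max(\|f\|_{L^2(\mu)},\,L^{-1/2}\sup|f|)$. Finally, with $p(w)=P(w,w)$ and $P$ acting as an integral operator, define

$$e_1[P,a]=\frac\gamma2\,a\,(a^2-3p)-\frac a2\int(a^2-p)\,d\pi+Pa.\tag{4}$$

**Theorem 1.** *For each $n\ge1$ there are $c_n,C_n>0$, depending only on $n$, with the following property. In the setting above, if $\varepsilon=\varepsilon_\eta+\varepsilon_W\le c_n$, then*

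$$\Big\|\langle g_*\rangle-g_{EK}-\sum_{1\le j+k\le n}\frac{g_{jk}}{\eta^jW^k}\Big\|_*\le C_n\sqrt{\lambda H}\;\varepsilon^{n+1},\tag{5}$$

$$\Big|\big\langle\|g_*-g\|^2\big\rangle-\|r\|^2-\sum_{1\le j+k\le n}\frac{E_{jk}}{\eta^jW^k}\Big|\le C_n\,\lambda H\,\varepsilon^{n+1}.\tag{6}$$

*The coefficients depend on $\lambda$, but not otherwise on $\eta$ or $W$. Each is a finite linear combination of integrals of products of $\mathrm{Cov}$, $P$, $r_w$, $a$, $r$ and $1/\lambda$. They satisfy*

$$\|g_{jk}\|_*\le C_n\sqrt{\lambda H}\,\eta_0^jW_0^k,\qquad |E_{jk}|\le C_n\lambda H\,\eta_0^jW_0^k.$$

*The first ones are*

$$g_{10}(x)=-\lambda^{-2}\int \mathrm{Cov}(x,x')\,\mathrm{Cov}(x',x')\,r(x')\,d\mu_{x'},\qquad g_{01}=TM\,e_1[P,a],$$

$$E_{10}=-2\,r\cdot g_{10}+\lambda^{-2}\iint\mathrm{Cov}(x,x')^2\,r(x')^2\,d\mu_x\,d\mu_{x'},\qquad E_{01}=-2\,r\cdot g_{01}.$$

The proof is in App. 4. Since $\eta^{-1}\lambda^{-2}=\eta/\sigma^4$, the term $g_{10}/\eta$ is exactly the correction in Eq. (1).

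At $W=\infty$ the proof needs only (3), the first bound in (2), and $\|\phi^x\|\le1$, and one may take $\mathcal N=1$. Suppose in addition that $\sigma$ is fixed, that $K$ is a finite sum over bounded eigenfunctions, and that $g$ lies in their span. Then $\mathrm{Cov}$ and $r$ are uniformly $O(\lambda)$, and so is $g_{20}$, by Eq. (22) below. Taking $n=2$ recovers the $O(\eta^{-3})$ remainder of Eq. (1).

### 3.1 Finite Width at a Fixed Dataset

The main step is a statement that involves no dataset average. Let $A=K(D)+\sigma^2I$, and put

$$P_D(w,w')=\phi_w(D)^TA^{-1}\phi_{w'}(D),\qquad a_D(w)=\phi_w(D)^TA^{-1}y.$$

The GP predictor is $Ta_D$. A *diagram* in a kernel $P$ and a function $a$ is a function of $w_0$ obtained by multiplying finitely many factors $P(w_i,w_j)$ and $a(w_i)$, and integrating all variables other than $w_0$ against $\pi$.

**Theorem 2.** *For each $n\ge1$ there are finite linear combinations of diagrams $e_1,\dots,e_n$, with coefficients determined by the law of $s$ and with $e_1$ given by (4), such that the following holds. Take any inputs and labels with $N\ge1$. Let $L\ge1$ and $H>0$ satisfy $\sup_wP_D(w,w)\le L$ and $y^TA^{-1}y\le H$. Put $\Lambda_D=2+L+N+N/\sigma^2$, and assume*

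$$\epsilon:=L(H+\log\Lambda_D)/W\le c_n.$$

*Then $g_*=T\big(a_D+(I-P_D)e\big)$, where*

$$\Big\|e-\sum_{k=1}^nW^{-k}e_k[P_D,a_D]\Big\|_{L^2(\pi)}\le C_n\sqrt H\,\epsilon^{n+1}.$$

The proof is in Apps. 2 and 3. Its main difficulty is that the posterior rewards hidden layers whose kernel has a small determinant. Bounding this reward globally loses too much. We show instead that each collapsed direction of the kernel gains at most a factor $\Lambda_D^{1/2}$, and costs a factor of order $Ne^{-cW/L}$.

## 4 Eigenvalues and Leverages of ReLU Networks

Let $\mu=\pi$ be uniform on $S^{d-1}$, $d\ge2$, and let $\phi(w,x)=\max(w\cdot x,0)$. Let $ds^2$ be chi-squared with $d$ degrees of freedom. The first-layer weights $sw$ are then $N(0,I/d)$, so this is the depth-2 network studied by Cohen et al. (2019). We have $\gamma=1+2/d$ and $\mathbb Ee^{s^2/4}\le\sqrt2$. In this section and the next, constants may depend on $d$ and $\sigma$, and $\eta\to\infty$.

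The operator $T$ is diagonal in the spherical harmonics $Y_{lm}$, with eigenvalues $\tau_l$ of multiplicity $N_l\asymp(1+l)^{d-2}$. They vanish for odd $l\ge3$, and otherwise $|\tau_l|\asymp(1+l)^{-(d+2)/2}$ [Bach (2017a), App. D]. The eigenvalues of $K$ are $\lambda_l=\tau_l^2$. Put $l_*=\lambda^{-1/(d+2)}$. The addition theorem gives

$$\frac{\mathrm{Cov}(x,x)}\lambda=P(w,w)=d_{\rm eff}:=\sum_l\frac{N_l\lambda_l}{\lambda_l+\lambda}\asymp l_*^{d-1}\asymp\eta^{(d-1)/(d+2)}.$$

For the mixed leverage we use $|\sum_mY_{lm}(w)Y_{lm}(x)|\le N_l$ and split the sums at $l_*$. For $d\le3$, expanding $r_w$ gives

$$|r_w(x)|\le\sum_l\frac{N_l|\tau_l|\lambda}{\lambda_l+\lambda}\lesssim l_*^{d/2-2}.$$

For $d\ge4$, expanding $\phi_w-r_w$ instead gives

$$|r_w(x)|\le1+\sum_l\frac{N_l|\tau_l|^3}{\lambda_l+\lambda}\lesssim l_*^{d/2-2}\log l_*.$$

Since $\sqrt\lambda\,d_{\rm eff}\asymp l_*^{d/2-2}$, condition (2) holds with $L\asymp d_{\rm eff}\log\eta$. Also $\phi$ is Lipschitz in $w$, so $\log\mathcal N\lesssim\log\eta$. For $H=1$ we obtain

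$$\varepsilon\lesssim\vartheta\log^2\eta,\qquad\vartheta:=d_{\rm eff}\Big(\frac1\eta+\frac1W\Big).\tag{7}$$

## 5 Generalization in Networks Narrower than the Dataset

**Corollary 3.** *Consider the network of Section 4, with $d$, $\sigma$ and $\delta>0$ fixed. Let $W\ge\eta^{(d-1)/(d+2)+\delta}$ and $\|g\|_K\le1$. The following hold as $\eta\to\infty$.*

*(i) For every $b>0$ there is an $n$ for which the remainders in (5) and (6) are $O(\eta^{-b})$, uniformly in $g$ and $W$.*

*(ii) Up to an $L^2$ error $O(\sqrt\lambda\,\vartheta^2\log^4\eta)$, the harmonic coefficients of $\langle g_*\rangle-g_{EK}$ are*

$$-\frac{\lambda\lambda_l\,g_{lm}}{(\lambda_l+\lambda)^2}\left[\frac{d_{\rm eff}}\eta+\frac1W\Big(\big(1+\tfrac3d\big)d_{\rm eff}+\frac{\|a\|^2}2-\frac{\lambda_l}{\lambda_l+\lambda}\Big)\right]+\frac{1+2/d}{2W}\,\frac{\lambda\tau_l}{\lambda_l+\lambda}\,(a^3)_{lm},\tag{8}$$

*where $g_{lm}=g\cdot Y_{lm}$ and $a_{lm}=\tau_lg_{lm}/(\lambda_l+\lambda)$.*

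*(iii) There are such targets, depending on $\eta$, for which $\|g_{10}\|\asymp\|g_{01}\|\asymp\sqrt\lambda\,d_{\rm eff}$ and $\|\langle g_*\rangle-g_{EK}\|\asymp\vartheta\|g\|$.*

*Proof.* By (7), $\varepsilon$ is bounded by a negative power of $\eta$, which gives (i). Part (ii) is Theorem 1 with $n=1$ and $p=d_{\rm eff}$.

For (iii), choose an even $l$ with $\lambda_l\asymp\lambda$, and let $g=\beta\sqrt{\lambda_l}\,Y_{lm}$ for a small constant $\beta>0$. Then $\|a\|\le\beta$, and $a(w)^2\le p(w)[g,g]\le d_{\rm eff}\beta^2$. This gives the upper bounds. In the mode $(l,m)$, the two linear terms of (8) are negative, of orders $\beta\sqrt\lambda\,d_{\rm eff}/\eta$ and $\beta\sqrt\lambda\,d_{\rm eff}/W$. The cubic term is $O(\beta^3\sqrt\lambda\,d_{\rm eff}/W)$, and the error in (ii) is $o(\sqrt\lambda\,\vartheta)$. This gives the lower bounds. ∎

In the terms of (8) that carry the factor $d_{\rm eff}$, finite width simply replaces $1/\eta$ by $1/\eta+(1+3/d)/W$. To this order, a shortage of neurons shrinks each mode in the same way as a shortage of examples.

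The dataset variance also matters. The second term of $E_{10}/\eta$ equals

$$\frac{\|r\|^2}\eta\sum_l\frac{N_l\lambda_l^2}{(\lambda_l+\lambda)^2}\asymp\frac{d_{\rm eff}\|r\|^2}\eta.$$

Cohen et al. (2019) discard this term as $O(\eta^{-3})$. For the ReLU kernel it is at least of the order of the term they keep, since $|r\cdot g_{10}|\le d_{\rm eff}\|r\|^2$.

## 6 Discussion and Outlook

For one hidden layer and targets of bounded RKHS norm, perturbation theory around the EK is valid once the numbers of examples and of neurons both exceed the leverage $L$ by logarithmic factors. Neither has to be large compared with the other.

The results have limits. We do not prove that the series converges. Remainders are measured against $\sqrt{\lambda H}$, so a very smooth target, whose residual is much smaller, may require $n>1$ for a small relative error. The condition $LH\ll W$ excludes strong feature learning. Several finite hidden layers, label noise in Theorem 1, and $\sigma=0$ are not covered.

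## Appendix 1: Notation and Three Tools

In the appendices, $c$, $C$ and the constants in $\lesssim$ depend only on $n$. All polynomials have degree bounded in terms of $n$, and $c_n$ is taken small enough. We write $zz^T$ for a rank-one operator, also in infinite dimension.

An **$(L,H)$-frame** consists of a measurable map $u$ from $\Omega$ to a real separable Hilbert space, and a vector $h$ in that space, such that

$$\|u(w)\|^2\le L,\qquad S:=\int uu^T\,d\pi\preceq2I,\qquad\|h\|^2\le H.$$

Its Gram data are $u(w)\cdot u(w')$ and $u(w)\cdot h$. Diagrams are evaluated on a frame by using these for $P$ and $a$. We set $U(\omega)=s^2u(w)u(w)^T$.

We use the Poisson moment formula. If $\hat m$ is $b^{-1}$ times a Poisson process of intensity $bm$, then $\mathbb E\hat m^{\otimes j}$ is a sum over partitions of $\{1,\dots,j\}$. A partition with $k$ blocks has weight $b^{k-j}$, and the variables within each block are identified and integrated against $m$. For $(\hat m-m)^{\otimes j}$, partitions with a singleton are omitted.

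**Lemma 1.** *If a polynomial with values in a normed space is bounded by $R$ on $(0,b]$, its $i$th coefficient has norm $\lesssim Rb^{-i}$. The analogous statement holds on a rectangle in two variables.*

*Proof.* Rescale to $b=1$ and use Lagrange interpolation at fixed nodes, one variable at a time. ∎

**Lemma 2.** *Let $(x_i)$ be a Poisson process of finite intensity $m$. Suppose $\|z(x)\|^2\le\delta$, and that $\Sigma=\int zz^Tdm$ satisfies $\Sigma\preceq2I$ and $\operatorname{tr}\Sigma\le L$, where $L\ge1$. Then*

$$\mathbb P\Big(\Big\|\sum_iz(x_i)z(x_i)^T-\Sigma\Big\|>\kappa\Big)\lesssim L\exp\big(-c\min(\kappa,\kappa^2)/\delta\big).$$

*Proof.* We use Theorem 7.7.1 of Tropp (2015). For independent centered symmetric matrices with $\|Z_i\|\le\delta$ and $\sum\mathbb EZ_i^2\preceq V$, and for $\kappa\ge\|V\|^{1/2}+\delta/3$, it gives

$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum Z_i\big)\ge\kappa\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{\kappa^2/2}{\|V\|+\delta\kappa/3}\Big).$$

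The Poisson process is the total-variation limit of $k$ independent trials, each producing a point with sub-probability law $m/k$. The centered summands have norm at most $\delta$ and total variance at most $\delta\Sigma$. Take $V=\delta(\Sigma+\Pi)$ with $\Pi$ a rank-one projection. Then $\delta\le\|V\|\le3\delta$ and $\operatorname{tr}V/\|V\|\le L+1$. Apply the bound with both signs. For smaller $\kappa$ the claim is trivial. In infinite dimension, pass to the limit along increasing finite-rank compressions. ∎

**Lemma 3.** *Consider an $(L,H)$-frame, and a bounded $j$-linear map $\Phi$ from self-adjoint operators to $L^2(\pi)$, where $1\le j\le C$. If $|\chi(\omega)|\le e^{s^2/8}$, then*

$$\Big\|\int\chi\,\Phi(U,\dots,U)\,d\bar\pi\Big\|\lesssim(L\log2L)^{j-1}\|\Phi\|.$$

*Proof.* Since $\mathbb Es^{2j}e^{s^2/8}\lesssim1$, we may fix $s$ and reduce to $U=uu^T$ and $0\le\chi(w)\le1$. For $b\ge L\log2L$, let $Y=b^{-1}\sum uu^T$, summed over a Poisson process of intensity $b\chi\pi$. Lemma 2 with $\delta=L/b$ gives $\mathbb E\|Y\|^j\lesssim1$. By the moment formula, $\mathbb E\Phi(Y,\dots,Y)$ is a polynomial in $1/b$ whose coefficient of degree $j-1$ is the required integral. Apply Lemma 1. ∎

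## Appendix 2: Concentration of the Kernel under the Posterior

Assume the hypotheses of Theorem 2. Put $u(w)=A^{-1/2}\phi_w(D)$ and $h=A^{-1/2}y$. This is an $(L,H)$-frame with Gram data $(P_D,a_D)$. Moreover $I-S=\sigma^2A^{-1}\succeq\Lambda_D^{-1}I$. With $U_i=U(\omega_i)$, define

$$B=I-S+\frac1W\sum_{i=1}^WU_i,\qquad B_-=B-U_1/W,\qquad X=B_--I.$$

Integrating out the read-out weights gives the posterior of the neurons:

$$d\nu\propto\det(B)^{-1/2}\exp(-\tfrac12h^TB^{-1}h)\,d\bar\pi^{\otimes W}.$$

Let $\nu_0$ be the law of $\omega_2,\dots,\omega_W$ with density proportional to $\det(B_-)^{-1/2}$ relative to the prior. Let $\mathcal A=\{\|X\|\le\epsilon^{1/4}\}$, where we may assume $\epsilon^{1/4}\le1/2$.

**Lemma 4.** *We have $\nu\le4e^H\,\bar\pi\otimes\nu_0$. For any $k$ bounded in terms of $n$,*

$$e^H\Lambda_D^k\,\mathbb E_{\nu_0}\big[1_{\mathcal A^c}(1+\|X\|)^k\big]\lesssim\epsilon^{n+1}.\tag{9}$$

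*Proof. Step 1: a regularized measure.* Let $\psi(x)=-\frac12\log x$ for $x\ge\frac12$, continued along its tangent for $x<\frac12$. This function is decreasing and 1-Lipschitz. Let $\nu_1$ have density proportional to $\exp\operatorname{tr}\psi(B_-)$.

Adding $U_i/W$ raises the eigenvalues by at most $s_i^2L/W$ in total. It therefore lowers $\operatorname{tr}\psi$ by an amount between $0$ and $s_i^2L/W$. So under $\nu_1$, the conditional density of one neuron given all the others lies between $e^{-s^2L/W}$ and $e^{L/W}$, where the upper bound uses Jensen's inequality. By averaging, the same holds given only the preceding neurons. In particular this density is at most $2$, and differs from $1$ by $O((1+s^2)L/W)$.

*Step 2: several eigenvalues at once.* For a symmetric matrix $Y$ and $1\le j\le N$, define $Y^{[j]}$ on $\bigwedge^j\mathbb R^N$ by

$$Y^{[j]}(v_1\wedge\dots\wedge v_j)=\sum_iv_1\wedge\dots\wedge Yv_i\wedge\dots\wedge v_j.$$

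This is linear in $Y$. Its eigenvalues are the sums of $j$ eigenvalues of $Y$ with distinct indices. Hence $0\preceq Y^{[j]}\preceq\min(\operatorname{tr}Y,\,j\|Y\|)I$ when $Y\succeq0$. For $\xi=(U-S)^{[j]}$ this gives

$$\|\xi\|\le(1+s^2)L,\qquad\xi^2\preceq2L\big(s^2U^{[j]}+S^{[j]}\big),\qquad S^{[j]}\preceq jI.$$

Also $\int\xi\,d\bar\pi=0$. Let $|\theta|\le1/(8L)$. Using $e^{\theta\xi}\preceq I+\theta\xi+\theta^2\xi^2e^{|\theta|\|\xi\|}$, Step 1, and the prior independence of $s$ and $w$, we get

$$\big\|\mathbb E_{\nu_1}[e^{\theta\xi_i}\mid\omega_2,\dots,\omega_{i-1}]\big\|\le1+Cj\big(|\theta|L/W+\theta^2L\big).$$

Now $WX^{[j]}=\sum_{i\ge2}\xi_i-S^{[j]}$. Apply the Golden–Thompson inequality $\operatorname{tr}e^{Y+Y'}\le\operatorname{tr}(e^Ye^{Y'})$ to one neuron at a time. This yields

$$\mathbb E_{\nu_1}\operatorname{tr}\exp(\theta WX^{[j]})\le(CN)^j\exp(Cj\theta^2LW).$$

For $0<\kappa\le1$, Markov's inequality with $\theta=\pm c\kappa/L$ gives, for either sign,

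$$\nu_1\big(\pm X\text{ has at least }j\text{ eigenvalues}\ge\kappa\big)\le\big(CNe^{-c\kappa^2W/L}\big)^j.\tag{10}$$

*Step 3: removing the regularization.* Let $J$ be the number of eigenvalues of $B_-$ below $\frac12$. The function $-\frac12\log x-\psi(x)$ vanishes for $x\ge\frac12$, and lies in $[0,\frac12\log\Lambda_D]$ for $\Lambda_D^{-1}\le x\le\frac12$. Hence $d\nu_0/d\nu_1\le\Lambda_D^{J/2}$. Use (10) with $\kappa=\epsilon^{1/4}$ and with $\kappa=\frac12$. Since $W/L=(H+\log\Lambda_D)/\epsilon$, we obtain

$$\nu_0(\mathcal A^c)\le\nu_1(\mathcal A^c)+\sum_{j\ge1}\Lambda_D^{j/2}\nu_1(J\ge j)\le\exp\big(-c\,\epsilon^{-1/2}(H+\log\Lambda_D)\big).$$

The density of $\nu_0$ is nonincreasing in each $s_i$, so the moments of $s_i$ are at most their prior values. Thus $\mathbb E_{\nu_0}(1+\|X\|)^{2k}\lesssim L^{2k}$, and Cauchy–Schwarz gives (9).

Finally, the unnormalized density of $\nu$ is at most $\det(B_-)^{-1/2}$. On $\mathcal A$ it is at least $\det(B_-)^{-1/2}(1+2s_1^2L/W)^{-1/2}e^{-H}$. As $\nu_0(\mathcal A)\ge\frac12$, Jensen's inequality shows that the ratio of the normalizing constants is at least $e^{-H}/4$. This proves the domination. ∎

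## Appendix 3: The Expansion in Width

We prove Theorem 2. We also prove that, on every $(L,H)$-frame,

$$\|e_k\|\lesssim W_0^k\sqrt H,\qquad W_0=L(H+\log2L).\tag{11}$$

### A3.1 An exact cavity formula

Given the neurons, the posterior mean of $f(x)$ is $W^{-1}\sum_is_i^2\phi(w_i,x)\,u(w_i)^TB^{-1}h$. By exchangeability, $g_*=Tv_*$, where $v_*$ is the density with respect to $\pi$ of the signed measure

$$E\mapsto\mathbb E_\nu\big[s_1^2\,1_{w_1\in E}\,u(w_1)^TB^{-1}h\big].$$

This density is bounded, by Lemma 4. Put $b=\mathbb E_\nu B^{-1}h$ and $e=v_*-u\cdot b$. Averaging the identity $h=BB^{-1}h$ gives

$$h=(I-S)b+\int uv_*\,d\pi=b+\int ue\,d\pi.$$

Therefore $v_*=a_D+(I-P_D)e$, as claimed.

Let $G=(I+X)^{-1}$, $q(w)=u^TGu$ and $t(w)=u^TGh$. By the rank-one update formulas, the density of $\omega_1$ given the other neurons is

$$\rho=\frac{\Theta}{\int\Theta\,d\bar\pi},\qquad\Theta=\Big(1+\frac{s^2q}W\Big)^{-1/2}\exp\frac{s^2t^2}{2(W+s^2q)}.$$

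Set $\chi(w)=\mathbb E_s[s^2\rho/(1+s^2q/W)]$. The same formulas give $e=\mathbb E_\nu F_0(X)$, where

$$F_0(X)(w)=t(w)\big(\chi(w)-1\big)+\frac1W\int u(w)^TGu(w')\,t(w')\chi(w')\,d\pi(w').\tag{12}$$

We always have $|u(w)^TB^{-1}h|\le\Lambda_D\sqrt{LH}$. So by Lemma 4, the contributions of $\mathcal A^c$ to $v_*(w)$ and to $u(w)\cdot b$ are $O(\sqrt H\epsilon^{n+1})$, uniformly in $w$.

### A3.2 Polynomial approximations

Define $\hat\rho$ and $\hat F_0$ in two steps. First take the Taylor polynomials of $\rho$ and $F_0$ of degree $n$ in $1/W$, at fixed $G$. Then replace $G$ by $\hat G=\sum_{i<4(n+1)}(-X)^i$. The results are polynomials in $X$ and $1/W$, and they make sense on any frame.

For a polynomial $F$ in $X$ with values in $L^2(\pi)$, let $\|F\|$ be its supremum norm over self-adjoint $X$ with $\|X\|\le1$. By Lemma 1 and polarization, the multilinear maps of its homogeneous parts have norm $\lesssim\|F\|$.

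The coefficient of $W^{-i}$ in $\rho$ or $\chi$ is built from monomials in $q$ and $t^2$ and from their $\pi$-averages. Its total degree in $(q,t^2)$ is $i$, and it is polynomial in $s^2$. If $G$ is replaced by any operator of norm $\lesssim1$, then

$$|q|\lesssim L,\qquad t^2\lesssim LH,\qquad\|t\|_{L^2(\pi)}\lesssim\sqrt H,$$

and the integral operator with kernel $u(w)^TGu(w')$ has norm $\lesssim1$. Hence on any $(L,H)$-frame, for all real $W\ge W_0$ and $\|X\|\le1$,

$$|\hat\rho-1|\lesssim(W_0/W)\,e^{s^2/8},\qquad\|\hat F_0\|\lesssim\sqrt H.\tag{13}$$

Under the hypotheses of Theorem 2 we also have, on $\mathcal A$,

$$|\rho-\hat\rho|\lesssim\epsilon^{n+1}e^{s^2/8},\qquad\|F_0(X)-\hat F_0(X)\|\lesssim\epsilon^{n+1}\sqrt H.\tag{14}$$

To see this, note that $\alpha=s^2q/W$ and $\beta=s^2t^2/W$ are nonnegative and $O(\epsilon s^2)$. As functions of $(\alpha,\beta)$, both $\Theta$ and $\Theta/(1+\alpha)$ have all derivatives up to order $n+1$ bounded by $C(1+\beta)^{n+1}e^{\beta/2}$. Their Taylor remainders are therefore $O(\epsilon^{n+1}e^{s^2/8})$. The normalizer is $1+O(\epsilon)$, so its reciprocal can be expanded geometrically.

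Finally, $\|G-\hat G\|\le2\epsilon^{n+1}$ on $\mathcal A$. Replacing $G$ by $\hat G$ thus changes $q$ by $O(\epsilon^{n+1}L)$ and $t^2$ by $O(\epsilon^{n+1}LH)$. It changes $t$ by $O(\epsilon^{n+1}\sqrt H)$ in $L^2(\pi)$, and the integral operator by $O(\epsilon^{n+1})$. This proves (14).

### A3.3 A contracting recursion

For a polynomial $F$, let $\partial F(Y)[Z]=\int_0^1DF(\beta Y)[Z]\,d\beta$, so that $F(Y)-F(0)=\partial F(Y)[Y]$. Apply this to

$$Y=B-I=X+U_1/W=W^{-1}\sum_i(U_i-S).$$

Exchangeability gives the exact identity

$$\mathbb E_\nu F(X)=F(0)+\mathbb E_\nu\Gamma_F(X,\omega_1),\tag{15}$$

where

$$\Gamma_F(X,\omega)=\partial F(X+U/W)[U-S]-F(X+U/W)+F(X).$$

Define a new polynomial by $\mathcal LF(X)=\int\hat\rho(\omega;X)\,\Gamma_F(X,\omega)\,d\bar\pi$.

Fix $\|X\|\le1$ and expand $\Gamma_F$ in powers of $U/W$. The leading term is $\partial F(X)[U-S]$, which has prior mean zero. Every other term has the form $W^{-i}\Phi(U,\dots,U)$, where $i\ge1$ and $\Phi$ is $j$-linear with $j\in\{i,i+1\}$ and $\|\Phi\|\lesssim\|F\|$. For $W\ge W_0$ and any weight with $|\chi'|\le e^{s^2/8}$, Lemma 3 therefore gives

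$$\Big\|\int\Gamma_F\,d\bar\pi\Big\|\lesssim\frac{W_0}W\|F\|,\qquad\Big\|\int\chi'\,\Gamma_F\,d\bar\pi\Big\|\lesssim\|F\|.\tag{16}$$

Together with (13), this shows that on every $(L,H)$-frame

$$\|\mathcal LF\|\lesssim(W_0/W)\,\|F\|.\tag{17}$$

Return to the posterior. On $\mathcal A$, integrate out $\omega_1$ in (15), and replace $\rho$ by $\hat\rho$ using (14) and (16). On $\mathcal A^c$, each of $F$, $\Gamma_F$ and $\mathcal LF$ is bounded by $C\|F\|(1+\|X\|+s_1^2L)^C$, so Lemma 4 applies. We obtain $\|\mathbb E_\nu F(X)\|\lesssim\|F\|$ and

$$\mathbb E_\nu F(X)=F(0)+\mathbb E_\nu\mathcal LF(X)+O(\epsilon^{n+1}\|F\|).$$

Iterate this $n+1$ times, starting from $\hat F_0$. By (14), (17) and $W_0/W\lesssim\epsilon$,

$$e=\sum_{i=0}^n(\mathcal L^i\hat F_0)(0)+O(\epsilon^{n+1}\sqrt H).\tag{18}$$

### A3.4 The coefficients

The sum in (18) is a polynomial in $1/W$. Let $e_k$ be its $k$th coefficient. On every $(L,H)$-frame, (13) and (17) bound the sum by $C\sqrt H$ for all real $W\ge W_0$. Lemma 1 then gives (11). In particular, the terms with $k>n$ can be absorbed into the remainder of (18).

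The polynomial $\hat F_0$ is a linear combination of integrals of products of factors $u(w_i)^TX^ku(w_j)$ and $u(w_i)^TX^kh$. The map $\mathcal L$ preserves this class, because inserting $U$ or $S=\int uu^Td\pi$ splits such a factor into factors of the same kind. At $X=0$ only Gram data remain. So each $e_k$ is a combination of diagrams, with coefficients determined by the moments of $s$.

At $1/W=0$ we have $\hat F_0=0$ and $\mathcal L=0$. Hence $e_0=0$, and $e_1$ is the coefficient of $1/W$ in $F_0(0)$. Expanding $\Theta$ gives

$$\chi=1+\frac1{2W}\Big(\gamma(t^2-3q)-\int(t^2-q)\,d\pi\Big)+O(W^{-2}).$$

Substituting this into (12) at $G=I$ gives (4). ∎

## Appendix 4: Averaging over Datasets

We prove Theorem 1. Throughout, $\lambda$ is held fixed, so $\sigma^2=\lambda\eta$ and the quantities $L,H,\mathcal N,\Lambda$ do not vary with $\eta$.

### A4.1 Fluctuations around the equivalence kernel

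Let $\hat\mu=\eta^{-1}\sum_i\delta_{x_i}$ and $z_x=\lambda^{-1/2}M^{1/2}\phi^x$. Then $\|z_x\|^2\le L$ and $\int z_xz_x^T\,d\mu=I-M$. Define

$$\Delta=\int z_xz_x^T\,d(\hat\mu-\mu),\qquad\zeta_f=\lambda^{-1/2}\int z_x\,r_f(x)\,d(\hat\mu-\mu),$$

$$Q[f,f']=a_f\cdot a_{f'}+\lambda^{-1}\int r_fr_{f'}\,d\hat\mu.$$

In this appendix $G=(I+\Delta)^{-1}$. Since $I+\Delta\succeq M$, we always have $\|G\|\le1+1/\lambda$.

The ridge objective $\|v\|^2+\sigma^{-2}\sum_i(f-Tv)(x_i)^2$ has minimum $f(D)^TA^{-1}f(D)$. Substitute $v=a_f+M^{1/2}\xi$ and use $a_f=T^*r_f/\lambda$. The objective becomes $Q[f,f]-2\zeta_f\cdot\xi+\xi\cdot(I+\Delta)\xi$. Minimizing and polarizing gives

$$f(D)^TA^{-1}f'(D)=Q[f,f']-\zeta_f\cdot G\zeta_{f'},\qquad a_D=a+M^{1/2}G\zeta_g.\tag{19}$$

The Woodbury identity gives $I-P_D=M^{1/2}GM^{1/2}$. So whenever Theorem 2 applies,

$$g_*-g_{EK}=TM^{1/2}\Xi,\qquad\Xi=G(\zeta_g+M^{1/2}e).\tag{20}$$

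For $W=\infty$ this holds with $e=0$. By (2) and the identity $M^{1/2}T^*TM^{1/2}=\lambda(I-M)$,

$$\|TM^{1/2}\xi\|_*\le\sqrt\lambda\,\|\xi\|.\tag{21}$$

### A4.2 Typical datasets

Let $\kappa=\varepsilon_\eta^{1/4}\le\frac12$. Let $\mathcal G$ be the event that:

- $1\le N\le2\eta$;
- $\|\Delta\|\le\kappa$;
- $Q[f,f]\le4$ for $f=g/\sqrt H$, and for $f=\phi_w/\sqrt L$ with $\phi_w$ in the covering set.

For each such $f$, conditions (2) and (3) give $\|a_f\|\le1$. They also show that $\lambda^{-1}\int r_f^2\,d\hat\mu$ is a Poisson sum with mean at most $1$ and jumps at most $L/\eta$. By Chernoff's bound it exceeds $3$ with probability at most $e^{-\eta/L}$. Combining this with Lemma 2 and the tail bound for $N$, we get

$$\mathbb P(\mathcal G^c)\lesssim\Lambda\mathcal N\exp\big(-c\,\varepsilon_\eta^{-1/2}\log(\Lambda\mathcal N)\big).$$

Put $R=\Lambda+N/\eta$. Cauchy–Schwarz gives $\langle1_{\mathcal G^c}R^C\rangle\lesssim\varepsilon_\eta^{n+1}$.

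Suppose $\sup|f|\le\varrho:=\lambda/(1+\lambda)$. Then $\|a_f\|\le\varrho\lambda^{-1/2}$ and $\sup|r_f|\le\varrho(1+\lambda^{-1/2})$, so $Q[f,f]\lesssim1$ on $\mathcal G$. Since $Q$ is positive semidefinite, the triangle inequality now gives $Q[\phi_w,\phi_w]\lesssim L$ on $\mathcal G$ for every $w$.

By (19), on $\mathcal G$ both $f(D)^TA^{-1}f(D)$ and $\frac12\|\zeta_f\|^2$ are at most $Q[f,f]$. In particular, Theorem 2 applies on $\mathcal G$ with parameters $(CL,CH)$ and with $\epsilon\lesssim\varepsilon_W$.

### A4.3 A polynomial substitute for the predictor

Let $m=2(n+1)$ and $\hat G=\sum_{i<2m}(-\Delta)^i$, so that $G-\hat G=\Delta^mG\Delta^m$. Define $\hat P$ and $\hat a$ by the first formula in (19), with $\hat G$ in place of $G$, applied to the pairs $(\phi_w,\phi_{w'})$ and $(\phi_w,g)$. Set

$$\hat\Xi=\hat G\Big(\zeta_g+M^{1/2}\sum_{k=1}^nW^{-k}e_k[\hat P,\hat a]\Big).$$

This is a polynomial in $\hat\mu-\mu$ and $1/W$.

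To compare it with $\Xi$, enlarge the frame $(u,h)$ of App. 2:

$$u_b(w)=u(w)\oplus\sqrt b\,G^{1/2}\Delta^m\zeta_{\phi_w},\qquad h_b=h\oplus\sqrt b\,G^{1/2}\Delta^m\zeta_g.$$

The Gram data are affine in $b$. They equal $(P_D,a_D)$ at $b=0$ and $(\hat P,\hat a)$ at $b=1$.

For $v\in L^2(\pi)$ we have $\int v(w)\zeta_{\phi_w}d\pi=\zeta_{Tv}=\Delta M^{1/2}v$, because $r_{Tv}=TMv$. So on $\mathcal G$, for $0\le b\le\kappa^{-2m}$,

$$\Big\|\int v\,u_b\,d\pi\Big\|^2\le(1+2\kappa^2)\|v\|^2\le2\|v\|^2.$$

With the bounds of A4.2, this shows that $(u_b,h_b)$ is a $(CL,CH)$-frame throughout this range of $b$. Apply (11), and Lemma 1 in the variable $b$. We obtain

$$\|e_k[\hat P,\hat a]-e_k[P_D,a_D]\|\lesssim\kappa^{2m}W_0^k\sqrt H.$$

Here $\kappa^{2m}=\varepsilon_\eta^{n+1}$. Consequently, on $\mathcal G$:

- $\|\hat\Xi\|\lesssim\sqrt H$ for every real $W\ge W_0$;
- $\|\Xi-\hat\Xi\|\lesssim\sqrt H\,\varepsilon^{n+1}$ under the hypothesis of Theorem 1.

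### A4.4 Atypical datasets

On any dataset, (2) and (3) bound $\|\Delta\|$, $\|G\|$, $\sup_w\|u_1(w)\|$, $\|\zeta_g\|/\sqrt H$ and $\|h_1\|/\sqrt H$ by $R^C$. Thus $(\beta u_1,\beta h_1)$ is an $(L,H)$-frame for $0\le\beta\le R^{-C}$. By (11), and Lemma 1 in the variable $\beta$, we get $\|\hat\Xi\|\lesssim\sqrt H\,R^C$ whenever $W\ge W_0$.

We need a similar bound for the true predictor. Given the neurons, the posterior mean of the read-out vector has norm at most $\|y\|/\sigma$. Therefore

$$\sup|g_*|^2\le\frac{\|y\|^2}{\sigma^2}\;\mathbb E_\nu\frac1W\sum_is_i^2.$$

Let $A_W=A^{1/2}BA^{1/2}$. The posterior weight $\det(A_W/\sigma^2)^{-1/2}\exp(-\frac12y^TA_W^{-1}y)$ is at most $1$. By Jensen's inequality, its prior mean is at least $\exp(-(N+\|y\|^2)/2\sigma^2)$. Applying Jensen's inequality to $\exp(\sum_is_i^2/4)$ under $\nu$ then gives

$$\mathbb E_\nu\frac1W\sum_is_i^2\le3+\frac{2(N+\|y\|^2)}{\sigma^2W}.$$

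Now $\sup|g|\le\sqrt H(1+\sqrt{\lambda L})$, $\sigma^2=\lambda\eta$ and $W\ge\max(1,H)$. It follows that $\sup|g_*-g_{EK}|\lesssim\sqrt{\lambda H}\,R^C$. For $W=\infty$ the same bound follows from $\sup|g_*|\le\|y\|/\sigma$.

Combine these bounds with A4.2, A4.3, (20), (21) and $\|r\|^2\le\lambda H$. We obtain

$$\big\|\langle g_*\rangle-g_{EK}-\langle TM^{1/2}\hat\Xi\rangle\big\|_*\lesssim\sqrt{\lambda H}\,\varepsilon^{n+1},$$

$$\big|\langle\|g_*-g\|^2\rangle-\langle\|r-TM^{1/2}\hat\Xi\|^2\rangle\big|\lesssim\lambda H\,\varepsilon^{n+1}.$$

### A4.5 The coefficients

By the Poisson moment formula, $\langle TM^{1/2}\hat\Xi\rangle$ and $\langle\|r-TM^{1/2}\hat\Xi\|^2\rangle$ are polynomials in $(1/\eta,1/W)$. Define $g_{jk}$ and $E_{jk}$ to be their coefficients. They have the stated form, because

$$z_x\cdot z_{x'}=\mathrm{Cov}(x,x')/\lambda,\qquad TMv(x)=\int r_w(x)v(w)\,d\pi.$$

The bounds on $\hat\Xi$ in A4.3 and A4.4 used only $\varepsilon_\eta\le c_n$ and $W\ge W_0$. So the two polynomials are bounded by $C\sqrt{\lambda H}$ and $C\lambda H$ on the whole rectangle $(0,c_n/\eta_0]\times(0,1/W_0]$. Lemma 1 gives the coefficient bounds of Theorem 1. The terms with $j+k>n$ are then absorbed into the remainders, which proves (5) and (6). Letting $\eta,W\to\infty$ along rays at fixed $\lambda$ shows that the coefficients with $j+k\le n$ do not depend on $n$.

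It remains to identify the first coefficients. Setting $1/\eta=0$ amounts to setting $\hat\mu=\mu$. Then $\hat G=I$, $\zeta_g=0$ and $(\hat P,\hat a)=(P,a)$. This gives the constant terms, as well as $g_{01}$ and $E_{01}$.

Setting $1/W=0$ gives

$$TM^{1/2}\hat\Xi(x)=\sum_{i=1}^{2m}\frac{(-1)^{i-1}}{\lambda^i}\int\mathrm{Cov}(x,x_1)\cdots\mathrm{Cov}(x_{i-1},x_i)\,r(x_i)\;d(\hat\mu-\mu)^{\otimes i}.\tag{22}$$

A partition without singletons has weight $1/\eta$ only if it consists of a single pair. So the term $i=2$ gives $g_{10}$. In the squared error, the coefficient of $1/\eta$ is $-2\,r\cdot g_{10}$ plus the contribution of the squared norm of the term $i=1$. This is the stated $E_{10}$. ∎
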